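\documentclass[aps,prx,reprint,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\usepackage{physics}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\IO}{\mathrm{IO}}
\newcommand{\MIO}{\mathrm{MIO}}
\newcommand{\rate}{\mathrm{rate}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}
\title{Quantum Capacity with Limited Coherence at the Encoder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Depolarizing noise of any positive strength rules out quantum
communication at a positive rate unless the encoder creates or consumes
coherence. Shaya and Baghali Khanian proved this for incoherent
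operations (IO), as a consequence of a single-letter capacity formula.
We prove it for maximally incoherent operations (MIO), the largest class
that creates no coherence. Asymptotically, noise probability
$\varepsilon$ costs at least $\varepsilon$ maximally coherent qubits per
transmitted qubit. We also extend the capacity formula to encoders that
consume $a>0$ such qubits per use of a finite-dimensional channel, with
unrestricted decoding throughout. For IO and for MIO we obtain
regularized formulas that are exact with free forward classical
communication and accurate to within $a$ without it. For IO and $a\to0$,
the gain over the known capacity is $(\kappa+o(1))\sqrt{a/\log(1/a)}$
with a single-letter constant $\kappa\ge0$, provided that an optimal
environment state has full rank. For all other channels the constant is
determined within a factor $\sqrt2$. For erasure, dephasing, and
amplitude damping in their standard bases, the IO capacity is
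single-letter at every $a$. Finally, a single-letter strong converse
bound shows that at $a=0$ the IO formula remains exact for MIO encoders
on Pauli, phase-covariant, and generic channels.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

Quantum codes hide information from the environment by spreading each
codeword over many basis states. The resource theory of coherence puts a
price on these superpositions~\cite{Aberg,BCP,WY}, and on the operations
that produce them~\cite{BGMW,Diaz}. Kelly \textit{et al.} showed that
the distance of a stabilizer code is limited by its
coherence~\cite{Kelly}. For communication, the corresponding question is
how the capacity depends on the coherence available to the sender.

Shaya and Baghali Khanian~\cite{SBK} answered it for a sender who has no
coherent ancillas and encodes by an incoherent operation (IO). Their
main theorem identifies the capacity with a single-letter quantity
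$Q_0$: the largest Holevo information among basis inputs that the
environment cannot tell apart. It comes with an exponential strong
converse, and it implies that any amount of depolarizing noise makes the
capacity vanish. The theorem has two restrictions. It does not cover a
positive rate of coherent ancillas; trade-offs of this kind are proposed
in Ref.~\cite{SBK} as an open direction. It is also tied to IO, and an
example in Ref.~\cite{SBK} shows that it can fail for maximally
incoherent operations (MIO). We address both restrictions, keeping the
decoder arbitrary.

Suppose that the encoder consumes $a>0$ maximally coherent qubits per
channel use. Theorem~\ref{thm:tradeoff} gives a regularized formula for
the capacity of every finite-dimensional channel, for IO and for MIO. It
is exact when forward classical communication is free. Removing that
communication loses at most $a$.

Near $a=0$ the regularization can be removed to leading order. For IO
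encoders, Theorem~\ref{thm:small} shows that the capacity is
\[
    Q_0+(\kappa+o(1))\sqrt{a/\log(1/a)},
\]
where $\kappa$ is computed from one channel use. The upper bound holds
for every channel. The lower bound needs a rank condition, and holds
with $\kappa/\sqrt2$ without it. Thus the first few coherent qubits are
worth an unbounded number of transmitted qubits each whenever
$\kappa>0$. Polarization-dependent loss is an example. For degradable
phase-covariant channels whose basis outputs commute,
Theorem~\ref{thm:covariant} gives the entire IO curve in single-letter
form.

For MIO encoders at $a=0$, Theorem~\ref{thm:mio} gives a single-letter
upper bound with an exponential strong converse. It equals $Q_0$ for
generic, Pauli, and phase-covariant channels, and it is also tight on
the counterexample of Ref.~\cite{SBK}. In particular, the collapse of
the capacity under weak noise occurs for every class of operations that
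creates no coherence (Corollary~\ref{cor:noise}).

Our codes are Devetak's~\cite{Devetak}, in which the dummy randomness of
a wiretap code becomes a superposition. Wiretap channels with limited
dummy randomness were solved classically by Bloch and Kliewer~\cite{BK}
and Watanabe and Oohama~\cite{WO}; Ref.~\cite{SHF} treats quantum
outputs. The formula in Theorem~\ref{thm:covariant} has the same form as
Proposition~1 of Ref.~\cite{BK}. The square root in
Theorem~\ref{thm:small} comes instead from interference. The same scale
governs the largest eigenvalue of small subgraphs of the Hamming
cube~\cite{FT,Samorodnitsky,BLL}. Our converses take from
Ref.~\cite{SBK} the ideas of selecting one branch of the encoder and
comparing all codewords with a fixed one.

\section{Communication model}
\label{sec:setting}

\subsection{Free operations}

All systems are finite dimensional and logarithms are base two. The
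input $A$ of the channel $\N_{A\to B}$ has dimension $d$ and reference
basis $\{\ket x:x\in\X\}$. We use product bases on composite systems and
write $\Delta$ for complete dephasing. A vector is \emph{$K$-sparse} if
it has at most $K$ nonzero coordinates. A channel is IO if it has Kraus
operators with $1$-sparse columns~\cite{BCP}, and MIO if it takes
diagonal states to diagonal states~\cite{Aberg}. Both IO and the
dephasing-covariant operations are contained in MIO.

The resource state is $\ket{\Psi_K}=K^{-1/2}\sum_{k=0}^{K-1}\ket k$,
counted as $\log K$ maximally coherent qubits. The relative entropy of
coherence is
\[
    C_r(\rho)=S(\Delta(\rho))-S(\rho)
       =\min_{\delta\text{ diagonal}}D(\rho\Vert\delta).
\]
It is convex, so it is at most $\log K$ on mixtures of $K$-sparse pure
states. We write $\psi$ for $\dyad\psi$ when no confusion can arise.

\subsection{Codes and capacities}

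Let $\F\in\{\IO,\MIO\}$. An $n$-use code of logical dimension $M$ has an
encoder
\[
    \E(\rho)=\widetilde\E(\rho\otimes\Psi_K),
    \qquad\widetilde\E\in\F,
\]
from the logical input $A_1$ to $A^nT$. The register $T$ is measured in
its reference basis, and the receiver learns the outcome for free. An
arbitrary decoder $\D$ maps $B^nT$ to the logical output $B_1$. The
entanglement fidelity $F_e$ is the overlap of the final state with
$\ket{\Phi_M}=M^{-1/2}\sum_i\ket i_R\ket i$ when half of this state is
sent.

A rate $R$ is achievable with supply $a$ if a sequence of codes has
$F_e\to1$, $\liminf n^{-1}\log M\ge R$, and
$\limsup n^{-1}\log K\le a$. The supremum of these rates is
$Q^\F_\to(\N,a)$. When $T$ is trivial, as in Ref.~\cite{SBK}, we write
$Q^\F(\N,a)$. A diagonal argument shows that these functions are right
continuous in $a$. For $a\ge\log d$ every encoder is
allowed~\cite{BGMW}, and all of them equal the standard quantum capacity
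$Q(\N)$~\cite{BKN}.

\subsection{Environment classes}

Let $V:A\to BE$ be a minimal Stinespring isometry and $\N^c$ the
complementary channel. The coherent information is
$I_c(\rho)=S(\N(\rho))-S(\N^c(\rho))$, and we use the same symbol for
$n$ uses. A basis input has outputs $\rho_x^B$ and $\rho_x^E$, of equal
entropy. Let $\chi(p)$ be the Holevo information of $\{p_x,\rho_x^B\}$.

Following Ref.~\cite{SBK}, partition $\X$ into \emph{environment
classes} $\X_1,\ldots,\X_\nu$ according to the value of $\rho_x^E$. Let
$\sigma_c$ be this value on $\X_c$, and let $\mathcal P_0$ be the set of
distributions supported on a single class. Theorem~1 of Ref.~\cite{SBK}
states that the capacity with IO encoding, $K=1$, and trivial $T$ is
\begin{equation}
    Q_0=\max_{p\in\mathcal P_0}\chi(p).
    \label{eq:Q0}
\end{equation}

\section{Quantum capacity with a coherence supply}
\label{sec:supply}

Consider a finite ensemble $\{p_u,\ket{\psi_u}\}$ on $A^nG$, where $G$
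is a system that the sender discards. With $U$ recording the label and
$V^{\otimes n}$ applied to $A^n$, define
\begin{equation}
    \begin{aligned}
    \rate&=I(U;B^n)-I(U;E^nG),\\
    \cost&=I(U;E^n|G)+\sum_up_uC_r(\psi_u^{A^n}).
    \end{aligned}
    \label{eq:rate-cost}
\end{equation}
Let $g^\MIO(a)$ be the supremum of $\rate/n$ over all $n$, $G$, and
ensembles with $\cost\le na$. Define $g^\IO(a)$ in the same way with $G$
trivial.

\begin{theorem}[Capacity with a coherence supply]
\label{thm:tradeoff}
For every channel $\N$, every $a>0$, and $\F\in\{\IO,\MIO\}$,
\[
    g^\F(a)-a\le Q^\F(\N,a)\le Q^\F_\to(\N,a)=g^\F(a).
\]
\end{theorem}

The second term of the cost pays for preparing the signal states. The
first pays for superposing enough of them to hide the message. An MIO
encoder gets a discount on this term: the part of the superposition that
can be read from $G$ appears on $A^n$ as a mixture, which is free. The
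classical message serves only to make the encoder trace preserving when
the codewords overlap. The proof is in Appendix~\ref{app:tradeoff}.

\subsection{Small supplies}
\label{sec:small}

For $p\in\mathcal P_0$, let $\beta_p=\sum_xp_x\rho_x^B$, and let
$\sigma_p$ be the environment state of the class supporting $p$. Taking
logarithms on supports, put
\begin{equation}
    \begin{aligned}
    \Gamma_p&=\N^{c\dagger}(\log\sigma_p)-\N^\dagger(\log\beta_p),\\
    v(p)&=\sum_xp_x\sum_{x'\ne x}\abs{\bra{x'}\Gamma_p\ket x}^2.
    \end{aligned}
    \label{eq:v}
\end{equation}
The operator $\Gamma_p$ plays the role of the gradient of $I_c$, and
$v(p)$ measures its off-diagonal part. The function $v$ is continuous
(Appendix~\ref{app:small}), so we can define
\begin{equation}
    \kappa=2\max\bigl\{\sqrt{v(p)}:p\in\mathcal P_0,\ \chi(p)=Q_0\bigr\}.
    \label{eq:kappa}
\end{equation}

\begin{theorem}[Small supplies]
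\label{thm:small}
Let $\lambda=\sqrt{a/\log(1/a)}$. For every channel $\N$, as
$a\downarrow0$,
\begin{align*}
    Q^\IO_\to(\N,a)&\le Q_0+(\kappa+o(1))\lambda,\\
    Q^\IO(\N,a)&\ge Q_0+(\kappa/\sqrt2-o(1))\lambda.
\end{align*}
If $\sigma_p$ has full rank for some maximizer in Eq.~\eqref{eq:kappa},
then both capacities equal
\[
    Q_0+(\kappa+o(1))\lambda.
\]
\end{theorem}

The rank condition always holds when there is a single environment
class. Letting $a\to0$ recovers the value in Eq.~\eqref{eq:Q0}.

For achievability, each basis state is tilted by an angle of order
$\theta$ in the direction of the gradient. The gain is linear in
$\theta$, while the cost is of order $\theta^2\log(1/\theta)$.

The converse must exclude any advantage from superpositions that
correlate many channel uses. We first show that a reliable code uses
only $2^{O(na\log(1/a))}$ patterns of environment classes. Measuring the
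class at a fraction $a^{1/3}$ of the positions then nearly determines it
at all others, and changes the coherent information by only
$o(n\lambda)$. After this measurement the environment is close to a
product state in relative entropy, and the problem reduces to one
channel use (Appendix~\ref{app:small}).

\subsection{Covariant degradable channels}
\label{sec:covariant}

Identify $\X$ with $\mathbb Z_d$ and let
$\Theta=\sum_xe^{2\pi\mathrm ix/d}\dyad x$. We call $\N$
\emph{phase covariant} if
$\N(\Theta\rho\Theta^\dagger)=\Theta_B\N(\rho)\Theta_B^\dagger$ for a
unitary $\Theta_B$ and all $\rho$. It is \emph{degradable} if $\N^c$ is
obtained from $\N$ by applying a channel to $B$.

\begin{theorem}[Single-letter trade-off]
\label{thm:covariant}
Let $\N$ be degradable and phase covariant, and suppose that the states
$\rho_x^B$ commute. For every $a\ge0$, both $Q^\IO(\N,a)$ and
$Q^\IO_\to(\N,a)$ equal
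\begin{equation}
    \max_{p_{WX}:\,I(X;E|W)\le a}\bigl[I(X;B|W)-I(X;E|W)\bigr].
    \label{eq:covariant}
\end{equation}
Here $\ket X$ is the channel input and $W$ is a finite classical
variable.
\end{theorem}

For these channels, dephasing the signal states neither lowers the rate
nor raises the cost (Appendix~\ref{app:covariant}).

\section{Quantum capacity with maximally incoherent encoding}
\label{sec:mio}

An MIO encoder can use mixed codewords and carry coherence between their
supports by an arbitrary contraction. It then no longer suffices that
the environment distinguishes two basis states. Our converse uses
measurements on the environment whose effects on the input are diagonal.

Let $\mathcal S$ be the range of $\N^{c\dagger}$. Equivalently,
$\mathcal S$ is the span of the products $N_\alpha^\dagger N_{\alpha'}$
of Kraus operators of $\N$. For a nonempty set $\B\subseteq\X$, let
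$P_\B=\sum_{x\in\B}\dyad x$. Call $\B$ \emph{unsplit} if every diagonal
operator in $P_\B\mathcal SP_\B$ is a multiple of $P_\B$, and set
\begin{equation}
    Q_1=\max_{\B\text{ unsplit}}\ \max_{p\text{ on }\B}\chi(p).
    \label{eq:Q1}
\end{equation}
Since $\bra x\N^{c\dagger}(h)\ket x=\tr(h\rho_x^E)$, every environment
class is unsplit.

\begin{theorem}[Strong converse for MIO encoding]
\label{thm:mio}
For every channel $\N$ and every $R>Q_1$, there is $\gamma>0$ such that,
for all large $n$, every code with an MIO encoder and $\log M\ge nR$
satisfies $F_e\le K2^{-\gamma n}$. Hence
\[
    Q_0\le Q^\MIO(\N,0)\le Q^\MIO_\to(\N,0)\le Q_1.
\]
If $\Delta(\mathcal S)\subseteq\mathcal S$, all four quantities are
equal.
\end{theorem}

The condition $\Delta(\mathcal S)\subseteq\mathcal S$ holds in three
basic cases. If $\N^c$ is injective, as it is for the generic channels
with full-rank Choi matrix, then $\mathcal S$ contains every operator.
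For a multiqubit Pauli channel in the computational basis, $\mathcal S$
is spanned by Pauli operators, each of which is diagonal or has zero
diagonal. For a phase-covariant channel, $\mathcal S$ is invariant under
conjugation by $\Theta$, and averaging over its powers gives $\Delta$.
Theorem~1 of Ref.~\cite{SBK} and its strong converse therefore extend to
MIO encoders for all these channels.

The proof splits $\X$ repeatedly. Each time, we show that measuring the
new partition before the channel cannot turn a fidelity that decays
slowly into one that decays exponentially. When only unsplit parts
remain, the classical strong converse applies
(Appendix~\ref{app:mio}).

\subsection{Generic zero capacity}

\begin{corollary}[Arbitrarily weak noise]
\label{cor:noise}
Let $\N_\varepsilon=(1-\varepsilon)\N+\varepsilon\tr(\cdot)\,\omega$ for
a state $\omega$ and $0<\varepsilon\le1$. In every reference basis and
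for every $a\ge0$,
\[
    Q^\MIO_\to(\N_\varepsilon,a)\le a/\varepsilon.
\]
For $\varepsilon\le1/2$,
$Q^\IO_\to(\N_\varepsilon,a)\le(1-2\varepsilon)a/\varepsilon$, with
equality for the erasure channel when $a\le\varepsilon\log d$. Moreover,
every code for $\N_\varepsilon$ with an MIO encoder, $K=1$, and $M\ge2$
has
\[
    F_e\le1-\frac{\varepsilon}{4+8\varepsilon}
\]
at every block length.
\end{corollary}

For the smaller class IO and $\varepsilon\le1/2$, Ref.~\cite{SBK} has
the better constant $F_e\le1-\varepsilon/2$. The linear dependence on
$a$ is of the right order: an unrestricted code on a fraction $a/\log d$
of the uses achieves $aQ(\N_\varepsilon)/\log d$ for $a\le\log d$.

\section{Examples}
\label{sec:examples}

All examples use the computational basis, and $h_2$ is the binary
entropy.

\subsection{Erasure, dephasing, and amplitude damping}

For noise probability in $(0,1/2)$, these channels satisfy the
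hypotheses of Theorem~\ref{thm:covariant}~\cite{Wilde}. For erasure
probability $\varepsilon$, we have $I(X;B)=(1-\varepsilon)H(X)$ and
$I(X;E)=\varepsilon H(X)$. Therefore
\begin{equation}
    Q^\IO(\N,a)=(1-2\varepsilon)\min\{a/\varepsilon,\log d\}.
    \label{eq:erasure}
\end{equation}
For the two qubit channels, let $q=\Pr(X=1)$. Dephasing with phase-flip
probability $\varepsilon$ has $I(X;B)=h_2(q)$ and
\[
    I(X;E)=h_2\Bigl(\tfrac12-\tfrac12
       \sqrt{1-16\varepsilon(1-\varepsilon)q(1-q)}\Bigr).
\]
Amplitude damping with decay probability $\varepsilon$ has
\begin{align*}
    I(X;B)&=h_2((1-\varepsilon)q)-qh_2(\varepsilon),\\
    I(X;E)&=h_2(\varepsilon q)-qh_2(\varepsilon).
\end{align*}
In both cases the capacity is the least nondecreasing concave function
of $a$ lying above the points $(I(X;E),I(X;B)-I(X;E))$. For dephasing,
the supply $a=h_2(\varepsilon)$ restores the standard capacity
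$1-h_2(\varepsilon)$.

\subsection{Polarization-dependent loss}

Let a photon in the state $\ket-$ be lost with probability $1/2$, while
$\ket+$ is always transmitted. With $\ket e$ the vacuum, the Kraus
operators are $\dyad++2^{-1/2}\dyad-$ and $2^{-1/2}\dyad{e}{-}$. Both
basis inputs give the environment state
$\sigma=\operatorname{diag}(3/4,1/4)$. By symmetry and strict concavity,
only the uniform distribution maximizes $\chi$. Its output has
eigenvalues $1/2,1/4,1/4$ on $\ket+,\ket-,\ket e$, so
\[
    \Gamma_p=(\log3-1)\dyad++\tfrac12\log3\,\dyad-.
\]
Theorem~\ref{thm:small} gives
\[
    Q^\IO(\N,a)=\tfrac34\log3-\tfrac12
       +\bigl(1-\tfrac12\log3+o(1)\bigr)\lambda.
\]

\subsection{A channel that separates IO from MIO}

The counterexample of Ref.~\cite{SBK} applies a controlled Hadamard gate
to two qubits and discards the target. It has $Q_0=0$ and MIO capacity
one. Here $\mathcal S$ consists of the operators $h\oplus HhH$, which
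are diagonal only when $h$ is a multiple of the identity. Thus $\X$ is
unsplit and $Q_1=1$, so Theorem~\ref{thm:mio} is tight.

\section{Discussion and open questions}
\label{sec:discussion}

Under depolarizing noise, an encoder that creates no coherence must be
supplied with it in proportion to the amount of quantum information
sent. Channels with $\kappa>0$ behave differently: they work without a
supply and respond to a small one with infinite slope.

Three gaps remain in our results. When the rank condition fails, the
coefficient in Theorem~\ref{thm:small} is fixed only within a factor
$\sqrt2$. We do not know whether the classical message in
Theorem~\ref{thm:tradeoff} can always be removed without loss. We also
do not claim that $Q_1$ is achievable in general.

The standard quantum capacity is now known to satisfy an exponential
strong converse~\cite{CT,BT}. Does the same hold at every intermediate
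supply? The trade-off with a restricted decoder, raised in
Ref.~\cite{SBK}, is also not settled here.

\clearpage
\onecolumngrid
\appendix

\section{Technical preliminaries}
\label{app:preliminaries}

We use Uhlmann's theorem, Pinsker's inequality, data processing, and the
following standard facts.

\begin{enumerate}
\item[(F1)] Channels contract the trace norm of every operator. Moreover,
$\norm{\N(\dyad{x}{x'})}_1=\norm\big{\sqrt{\rho_x^E}\sqrt{\rho_{x'}^E}}_1$
\cite[Corollaries~3.40 and~3.23]{Watrous}. Hence there is $0<\varphi<1$
such that $\norm{\N^{\otimes n}(\dyad{x}{x'})}_1\le\varphi^r$ whenever
the strings $x,x'$ have letters in different classes at $r$ or more
positions.

\item[(F2)] Let $\{p_u,\rho_u\}$ have Holevo information $I$ and average
$\rho$, and draw $\lceil2^{nR}\rceil$ strings independently from $p^n$.
If $R<I$, some measurement identifies the corresponding product states
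with expected average error tending to zero. If $R>I$, the expected
trace distance between their uniform mixture and $\rho^{\otimes n}$
tends to zero~\cite{Devetak,Wilde}.

\item[(F3)] If $R>D(\rho\Vert\sigma)$, then $\rho^{\otimes n}$ is within
trace distance $o(1)$ of a state bounded above by
$2^{nR}\sigma^{\otimes n}$~\cite[Chap.~6]{Tomamichel}.

\item[(F4)] For two states at trace distance at most $e$, the values of
$S(A|B)$ differ by at most $2e\log\dim A+(1+e)h_2(e/(1+e))$
\cite{Winter}. This bound is concave and increasing in $e$.

\item[(F5)] If $R'$ exceeds the maximal Holevo information of a finite
family $\{\rho_x\}$, there is a full-rank state $\tau$ such that
$D_{1+\alpha}(\rho_x\Vert\tau)\le R'$ for all $x$ and all small
$\alpha>0$. Here
$D_{1+\alpha}(\rho\Vert\tau)=\alpha^{-1}\log\tr\rho^{1+\alpha}\tau^{-\alpha}$
is additive and satisfies data processing for $\alpha\le1$~\cite{MO}.
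\end{enumerate}

If a state of two $M$-dimensional systems has overlap $F$ with $\Phi_M$,
then
\begin{equation}
    I(R\rangle B_1)\ge(2F-1)\log M-1.
    \label{eq:fano}
\end{equation}
Indeed, coherent information is convex, so twirling to an isotropic
state cannot increase it. That state has entropy at most
$1+2(1-F)\log M$ and maximally mixed marginals.

\begin{lemma}[Encoders that consume $\Psi_K$]
\label{lem:encoders}
A channel $\E$ can be implemented by IO with $\Psi_K$ if and only if it
has Kraus operators with $K$-sparse columns. It can be implemented by
MIO with $\Psi_K$ if and only if $\E(\dyad i)\le K\delta_i$ for every
$i$, for some diagonal states $\delta_i$.
\end{lemma}

\begin{proof}
The MIO statement is Theorems~2 and~4 of Ref.~\cite{Diaz}. For IO,
necessity holds because $\ket i\ket{\Psi_K}$ is $K$-sparse. For
sufficiency, we adapt the construction of Ref.~\cite{BGMW} by choosing
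an independent shift for each column, in the spirit of the sampling
lemma of Ref.~\cite{SBK}. Write the Kraus operators as
$J_\alpha\ket i=\sum_{k\in\mathbb Z_K}c_{\alpha ik}\ket{x_{\alpha ik}}$,
with distinct basis states for the nonzero terms. For
$s\in\mathbb Z_K^M$, put
\[
    J_{\alpha,s}=K^{-(M-1)/2}\sum_{i,k}c_{\alpha ik}
       \ket{x_{\alpha ik}}\bra i\otimes\bra{k+s_i}.
\]
These operators have $1$-sparse columns. The $(i,j)$ block of
$\sum_sJ_{\alpha,s}^\dagger J_{\alpha,s}$ is
$\bra iJ_\alpha^\dagger J_\alpha\ket j$ times $I_K$ if $i=j$, and times
$\Psi_K$ otherwise. Summing over $\alpha$ gives the identity. Finally,
$J_{\alpha,s}(I\otimes\ket{\Psi_K})=K^{-M/2}J_\alpha$, so the resulting
channel implements $\E$.
\end{proof}

\section{Proof of the capacity formula}
\label{app:tradeoff}

This appendix proves Theorem~\ref{thm:tradeoff}. Rate, cost, and block
length add under tensor products of ensembles. Hence $g^\F$ is concave
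for rational weights. Being bounded and nondecreasing, it is concave on
$[0,\infty)$ and continuous on $(0,\infty)$.

\subsection{Achievability}
\label{app:achievability}

Treat a block of uses as one use, and fix an ensemble on $AG$. For IO,
$G$ is trivial; for MIO, we may assume $\dim G\ge d$. Write $I_B$,
$I_G$, and $I_{EG}$ for the mutual information of $U$ with these
systems, and $\bar C=\sum_up_uC_r(\psi_u^A)$. We may assume
$I_B>I_{EG}$. For small $\delta>0$, set
\[
    M=\lceil2^{n(I_B-I_{EG}-3\delta)}\rceil,\quad
    L_1=\lceil2^{n(I_G-\delta)}\rceil,\quad
    L_2=\lceil2^{n(I_{EG}-I_G+2\delta)}\rceil,\quad
    K_1=\lceil2^{n(\bar C+\delta)}\rceil,
\]
and $L=L_1L_2$. Draw strings $u(i,m)$ from $p^n$ for $i\le M$ and
$m=(m_1,m_2)$ with $m_1\le L_1$, $m_2\le L_2$. Let $\ket{\psi_{im}}$ be
the corresponding product states. By (F2), (F3), and typicality, we can
fix the strings so that the following hold with errors that vanish on
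average over the indices.
\begin{enumerate}
\item[(a)] A measurement $\{D_{im}\}$ on $B^n$ identifies $(i,m)$.
\item[(b)] The state $L^{-1}\sum_m\psi_{im}^{E^nG^n}$ is close to one
that does not depend on $i$.
\item[(c)] Given $(i,m_2)$, a measurement on $G^n$ identifies $m_1$.
\item[(d)] For IO, $\ket{\psi_{im}}$ is close to a $K_1$-sparse vector.
For MIO, $\psi_{im}^{A^n}$ is close to a state bounded by $K_1$ times a
diagonal state.
\end{enumerate}
For (d), keep the conditionally typical basis strings in the IO case. In
the MIO case, apply (F3) to $\psi_u^A$ and $\Delta(\psi_u^A)$ for each
letter $u$.

Choose independent uniform signs $s_{im}$ and $s'_{im_2}$, and define
\[
    \ket{\xi_{im_2}}=L_1^{-1/2}\sum_{m_1}s_{im}\ket{\psi_{im}},\qquad
    \ket{\phi_i}=L_2^{-1/2}\sum_{m_2}s'_{im_2}\ket{\xi_{im_2}}.
\]
We write $\approx$ when the squared distance between two vectors tends
to zero on average over the signs and free indices. For independent
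signs, $\Ex\norm{\sum_ms_mv_m}^2=\sum_m\norm{v_m}^2$. Thus $\approx$ is
preserved under the normalized signed sums above.

\paragraph{Decoding.}
This step follows Ref.~\cite{Devetak}. By (a), the isometry
$\sum_{i,m}\sqrt{D_{im}}\otimes\ket i\ket m$ maps
$V^{\otimes n}\ket{\psi_{im}}$ approximately to
$V^{\otimes n}\ket{\psi_{im}}\ket i\ket m$. It therefore maps
$V^{\otimes n}\ket{\phi_i}$ approximately to $\ket i$ times a
purification of the state in (b), with the purifying system held by the
receiver. Uhlmann's theorem supplies a further isometry, controlled by
$i$. The composite isometry $\Omega$ satisfies
\begin{equation}
    \Omega V^{\otimes n}\ket{\phi_i}\approx\ket i\ket\eta
    \label{eq:decoded}
\end{equation}
for a unit vector $\ket\eta$ independent of $i$.

\paragraph{Reducing the coherence.}
For IO we have $L_1=1$. Replacing each $\ket{\psi_{im}}$ as in (d) gives
a $K_1L_2$-sparse vector $\ket{\phi_i'}\approx\ket{\phi_i}$.

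For MIO, implement the measurement in (c) coherently. This isometry on
$G^n$ maps $\ket{\xi_{im_2}}$ approximately to
$L_1^{-1/2}\sum_{m_1}s_{im}\ket{\psi_{im}}\ket{m_1}$. Hence the marginal
of $\xi_{im_2}$ on $A^n$ is close to $L_1^{-1}\sum_{m_1}\psi_{im}^{A^n}$.
By (d) and Uhlmann's theorem, there are unit vectors
$\ket*{\xi'_{im_2}}\approx\ket{\xi_{im_2}}$ whose marginals are bounded
by $K_1$ times a diagonal state. They do not depend on the signs $s'$.
Substituting them gives $\ket{\phi_i'}\approx\ket{\phi_i}$.
Cauchy--Schwarz yields $\phi_i'\le\sum_{m_2}\xi'_{im_2}$, so the
marginal of $\phi_i'$ is bounded by $K_1L_2$ times a diagonal state.

\paragraph{Encoding.}
Fix signs for which the average errors vanish. By
Eq.~\eqref{eq:decoded}, all but a vanishing fraction of the vectors
$\ket{\phi_i'}$ have squared norm at least $1/2$. Keep these, normalize
them to $\ket*{\hat\phi_i}$, and again call their number $M$.
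Equation~\eqref{eq:decoded} still holds for them. The operators
\[
    J_t=M^{-1/2}\sum_{j=1}^Me^{2\pi\mathrm ijt/M}
       \ket*{\hat\phi_j}\bra j,\qquad t\in\mathbb Z_M,
\]
satisfy $\sum_tJ_t^\dagger J_t=I$. The encoder applies this instrument,
sends $t$, and discards $G^n$. By Lemma~\ref{lem:encoders},
$K=2K_1L_2$ suffices, which is a supply of $\cost+3\delta$. The receiver
applies $\Omega$ and removes the phases. Then
\[
    F_e\ge\abs\Big{\frac1M\sum_i\bra i\bra\eta
       \Omega V^{\otimes n}\ket*{\hat\phi_i}}^2\longrightarrow1.
\]
Letting $\delta\to0$ and using right continuity proves
$Q_\to^\F(\N,a)\ge g^\F(a)$.

\paragraph{Removing the classical message.}
Let $X$ be the result of measuring $A$ in the reference basis. Replace
$I_B$ by $\min\{I_B,I(U;X)\}$ in the definition of $M$. Since
\[
    I_B\le I(U;A)=I(U;X)+\bar C-C_r\Bigl(\sum_up_u\psi_u^A\Bigr),
\]
the rate decreases by at most $\bar C\le\cost$. We can now also require
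that $(i,m)$ be decodable from $X^n$. The decision regions for $i$ give
mutually orthogonal diagonal projectors with
$P_i\ket{\psi_{im}}\approx\ket{\psi_{im}}$. Hence
$P_i\ket{\phi_i'}\approx\ket{\phi_i}$, and $P_i\ket{\phi_i'}$ obeys the
same coherence bound as $\ket{\phi_i'}$. With these vectors the
$\ket*{\hat\phi_i}$ are orthonormal, so the isometry
$\sum_i\ket*{\hat\phi_i}\bra i$ can be used in place of the instrument.
This proves $Q^\F(\N,a)\ge g^\F(a)-a$. For ensembles with $\bar C=0$
there is no loss. \qed

\subsection{Converse}
\label{app:converse}

Decompose the encoder into branches. For IO, a branch is a Kraus
operator with $K$-sparse columns and a definite value of $T$. For MIO,
it is the completely positive map belonging to one value of $T$, dilated
to an operator from $A_1$ to $A^nG$. Applied to half of $\Phi_M$, branch
$b$ occurs with some probability $q_b$ and leaves the state
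\begin{equation}
    \sum_i\sqrt{p(i|b)}\,\ket i_R\ket{\psi_{ib}}_{A^nG}.
    \label{eq:branch}
\end{equation}
The fidelities of the branches satisfy $\sum_bq_bF_b=F_e$. For the
ensemble $\{p(i|b),\psi_{ib}\}$, purity, data processing, and
Eq.~\eqref{eq:fano} give
\begin{align}
    \rate_b&=S(B^n)-S(E^nG)=I(R\rangle B^n)\ge(2F_b-1)\log M-1,
       \label{eq:branch-rate}\\
    I(U;E^n|G)&\le I(R;E^nG)=S(R)-\rate_b\le2(1-F_b)\log M+1.\notag
\end{align}
The average of $C_r(\psi_{ib}^{A^n})$ is at most $\log K$ by
Lemma~\ref{lem:encoders}. For IO this holds term by term. For MIO the
average equals $M^{-1}\sum_iC_r(\E(\dyad i))$, with the measurement of
$T$ included in $\E$.

Since $\rate_b\le n\log d$, a reliable sequence has $\log M=O(n)$. Its
average rate is therefore at least $\log M-o(n)$, and its average cost
is at most $na+o(n)$. By definition, $\rate_b\le ng^\F(\cost_b/n)$.
Concavity and continuity of $g^\F$ now give
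$\log M\le ng^\F(a)+o(n)$. \qed

\section{Proof for small supplies}
\label{app:small}

This appendix proves Theorem~\ref{thm:small}. Write $\ell=\log(1/a)$, so
that $\lambda=\sqrt{a/\ell}$. Constants in $O(\cdot)$ depend only on
$\N$.

Define $\Gamma_p^a$ and $v^a(p)$ as in Eq.~\eqref{eq:v}, with
$\sigma_p+aI$ and $\beta_p+aI$ in place of $\sigma_p$ and $\beta_p$.
Then $\norm*{\Gamma_p^a}_\infty=O(\ell)$. The number $\sqrt{v(p)}$ is
the Euclidean norm of the family of vectors
$\sqrt{p_x}(I-\dyad x)\Gamma_p\ket x$. Using
$\N^\dagger(h)=V^\dagger(h\otimes I)V$, its analogue for $\N^c$, and the
triangle inequality, we obtain
\begin{equation}
    \abs\big{\sqrt{v^a(p)}-\sqrt{v(p)}}
       \le\sum_{\tau\in\{\beta_p,\sigma_p\}}
          \Bigl(\tr\tau[\log(\tau+aI)-\log\tau]^2\Bigr)^{1/2}
       =O(\sqrt a).
    \label{eq:v-uniform}
\end{equation}
The last step uses $\ln(1+y)\le\sqrt y$. The bound is uniform in $p$,
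and each $v^a$ is continuous. Thus $v$ is continuous on the compact set
$\mathcal P_0$.

\subsection{Achievability}

We need an expansion of the entropy. Fix a state $\sigma$ with support
projector $\Pi$. Let $\tau=\sigma+O(\theta)$ be a state with
$\mu=\tr[(I-\Pi)\tau]=O(\theta^2)$. Then
\begin{equation}
    -O(\theta^2)\le S(\tau)+\tr(\tau\log\sigma)\le h_2(\mu)+O(\theta^2).
    \label{eq:entropy-expansion}
\end{equation}
To see this, measure $\{\Pi,I-\Pi\}$ and call the normalized states
after the measurement $\tau_0$ and $\tau_1$. The difference
$S(\tau)-(1-\mu)S(\tau_0)-\mu S(\tau_1)$ lies in $[0,h_2(\mu)]$. Also
$(1-\mu)S(\tau_0)=-\tr(\tau\log\sigma)-(1-\mu)D(\tau_0\Vert\sigma)$, and
$D(\tau_0\Vert\sigma)=O(\theta^2)$.

Let $p$ be a maximizer in Eq.~\eqref{eq:kappa} and $v=v(p)$. If $v=0$,
the basis ensemble has cost zero and rate $Q_0$, which suffices.
Otherwise use the ensemble $\{p_x,\psi_x\}$ with
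\[
    \ket{\psi_x}\propto\ket x+\theta\ket{\gamma_x},\qquad
    \ket{\gamma_x}=(I-\dyad x)\Gamma_p\ket x,\qquad
    \sum_xp_x\norm{\gamma_x}^2=v.
\]
For $p_x>0$, the vector $V\ket x$ lies in the support of
$\beta_p\otimes\sigma_p$. Hence Eq.~\eqref{eq:entropy-expansion} applies
to both outputs of $\rho=\sum_xp_x\psi_x$, and to each $\N^c(\psi_x)$.
Since $\sum_xp_x\bra x\Gamma_p\ket x=S(\beta_p)-S(\sigma_p)=Q_0$,
\[
    \rate=I_c(\rho)=\tr(\rho\Gamma_p)+O(\theta^2\log\theta^{-1})
       =Q_0+2\theta v+O(\theta^2\log\theta^{-1}).
\]
The two parts of the cost satisfy
\[
    \sum_xp_xC_r(\psi_x)=v\theta^2\log\theta^{-2}+O(\theta^2),\qquad
    I(U;E)\le h_2(\mu)+O(\theta^2).
\]
In the second bound the linear terms of
Eq.~\eqref{eq:entropy-expansion} cancel, and $\mu\le v\theta^2$ is the
weight of $\N^c(\rho)$ outside the support of $\sigma_p$. Thus
$\cost\le(k+o(1))v\theta^2\log\theta^{-2}$, with $k=2$ in general and
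$k=1$ if $\sigma_p$ has full rank.

For fixed $0<\eta<1$, take $\theta^2=(1-\eta)a/(kv\ell)$. The cost is at
most $a$ for small $a$, and Theorem~\ref{thm:tradeoff} gives
\[
    Q^\IO(\N,a)\ge Q_0+\kappa\lambda\sqrt{(1-\eta)/k}-O(a).
\]
Since $a=o(\lambda)$ and $\eta$ is arbitrary, both lower bounds follow.
\qed

\subsection{Converse}

Fix a small $a$ and a reliable sequence of codes. Replacing $a$ by
$a(1+a)$ does not affect the claim, so we assume $\log K\le na$. We take
$n$ large depending on $a$. Choose a branch as in Eq.~\eqref{eq:branch}
with fidelity $F\to1$, and write its ensemble as $\{p_i,\psi_i\}$. Each
$\ket{\psi_i}$ is $K$-sparse. For $\rho=\sum_ip_i\psi_i$,
Eq.~\eqref{eq:branch-rate} gives
\[
    \log M\le I_c(\rho)+o(n).
\]
Let $X^n$ be the result of measuring $\rho$ in the reference basis, and
let $Z_k$ be the class of $X_k$.

\paragraph{Few class patterns occur.}
Let $\Omega$ be an isometry dilating $\D\circ\N^{\otimes n}$ on this
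branch, and put $\ket{\zeta_i}=\bra i_{B_1}\Omega\ket{\psi_i}$. By
Cauchy--Schwarz,
\[
    F=\frac1M\norm\Big{\sum_i\sqrt{p_i}\ket{\zeta_i}}^2
       \le\norm\Big{\sum_ip_i\dyad{\zeta_i}}_\infty
       \le\Bigl(\sum_{i,j}p_ip_j\abs{\braket{\zeta_i}{\zeta_j}}^2\Bigr)^{1/2}.
\]
Fix $i$ with $\sum_jp_j\abs{\braket{\zeta_i}{\zeta_j}}^2\ge F^2$, and
set $r=\lceil2na/\log(1/\varphi)\rceil$. Let $P$ project onto the
strings whose class pattern is within Hamming distance $r$ of the
pattern of some string in the support of $\psi_i$. A $K$-sparse unit
vector has $\ell_1$ norm at most $\sqrt K$, so (F1) gives
\[
    \abs{\braket{\zeta_i}{\zeta_j}}
       \le\norm{\N^{\otimes n}(\dyad{\psi_j}{\psi_i})}_1
       \le\norm{P\ket{\psi_j}}+K\varphi^r
       \le\norm{P\ket{\psi_j}}+2^{-na}.
\]
Hence $\tr(P\rho)\to1$. The projector $P$ contains at most
$K2^{nh_2(r/n)}\nu^r$ class patterns, and therefore
\begin{equation}
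    H(Z^n)=O(na\ell).
    \label{eq:pattern-entropy}
\end{equation}

\paragraph{Measuring a few classes.}
We use a greedy version of the pinning argument of
Refs.~\cite{Montanari,RT}. Let $m=\lceil na^{1/3}\rceil$. Choose
distinct positions $k_1,\ldots,k_m$ in turn, each maximizing the entropy
of $Z_{k_j}$ given the earlier ones, and put
$W=(Z_{k_1},\ldots,Z_{k_m})$. The chain rule gives
$mH(Z_k|W)\le H(W)\le H(Z^n)$ for every $k$. If $c_k(w)$ is the most
likely value of $Z_k$ given $W=w$, then
\begin{equation}
    \Pr[Z_k\ne c_k(W)]\le H(Z_k|W)=O(a^{2/3}\ell).
    \label{eq:pinned}
\end{equation}

Let $\rho^{(j)}$ be the state after projectively measuring the classes
at $k_1,\ldots,k_j$ and forgetting the results. Then
\[
    \sum_{j=1}^mD(\rho^{(j-1)}\Vert\rho^{(j)})
       =S(\rho^{(m)})-S(\rho)\le C_r(\rho)\le na.
\]
By Pinsker's inequality, the trace distance between consecutive states
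is at most $\sqrt{na/m}\le a^{1/3}$ on average over $j$. These two states
have the same marginal outside position $k_j$. Their output entropies
therefore differ by a difference of conditional entropies of a single
output system, both for the receiver and for the environment. By (F4),
\[
    \abs*{I_c(\rho)-I_c(\rho^{(m)})}=O(ma^{1/3}\ell)=O(na^{2/3}\ell).
\]
Write $\rho^{(m)}=\sum_wp_w\rho_w$, where $\rho_w$ is the state given
outcome $w$. It is a mixture of the normalized projections $\psi_{iw}$
of the $\psi_i$, which are still $K$-sparse. Mixing raises the
receiver's entropy by at most $H(W)$ and cannot lower the environment's.
Thus
\begin{equation}
    I_c(\rho)\le\sum_wp_wI_c(\rho_w)+O(na^{2/3}\ell).
    \label{eq:after-pinning}
\end{equation}

\paragraph{Reduction to one use.}
Fix $w$. Let $q_k(c)$ be $1$ if $c=c_k(w)$ and $a/\nu$ otherwise. Define
the positive diagonal operator
\[
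    q=\sum_z\prod_kq_k(z_k)\sum_x\Pr(X^n=x\mid Z^n=z,W=w)\dyad x.
\]
For a pattern $z$ of probability zero, use any distribution on strings
with that pattern. All such strings have the same environment output, so
\[
    (\N^c)^{\otimes n}(q)=\bigotimes_k\sum_cq_k(c)\sigma_c
       \le\bigotimes_k(\sigma_{c_k(w)}+aI).
\]
Operator monotonicity of the logarithm and data processing give
\begin{equation}
    D\Bigl((\N^c)^{\otimes n}(\rho_w)\Big\Vert
          \bigotimes_k(\sigma_{c_k(w)}+aI)\Bigr)
       \le D(\rho_w\Vert q)
       \le na+\log\frac\nu a\sum_k\Pr[Z_k\ne c_k(w)\mid w].
    \label{eq:environment-product}
\end{equation}
Here we used $D(\rho_w\Vert q)=C_r(\rho_w)+D(\Delta(\rho_w)\Vert q)$ and
dropped the term $-H(Z^n|W=w)$.

Define a random class $C$ and a random pure state $\psi$ on $A$ as
follows. Draw $(i,w)$ from its joint distribution and $k$ uniformly.
Measure all positions of $\psi_{iw}$ except $k$ in the reference basis.
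Let $\psi$ be the state left at position $k$, and let $C=c_k(w)$. Given
$(k,w)$, the mean of $\psi$ is the $k$th marginal of $\rho_w$. For each
$\psi_{iw}$, the chain rule gives
$\sum_kH(X_k|(X_l)_{l\ne k})\le H(X^n)\le\log K$. Consequently,
\begin{equation}
    \Ex\,C_r(\psi)\le a.
    \label{eq:local-coherence}
\end{equation}
This is the argument behind superadditivity of the coherence of
formation~\cite{LDT}.

Bound the receiver's entropy in Eq.~\eqref{eq:after-pinning} by
subadditivity and concavity, and the environment's by
Eqs.~\eqref{eq:environment-product} and~\eqref{eq:pinned}. With
$\bar\psi_c=\Ex[\psi\mid C=c]$, this yields
\begin{equation}
    \frac1nI_c(\rho)\le\Ex\Bigl[S(\N(\bar\psi_C))
       +\tr\N^c(\psi)\log(\sigma_C+aI)\Bigr]+O(a^{2/3}\ell^2).
    \label{eq:one-use}
\end{equation}

\paragraph{Expansion for one use.}
Let $x$ be a most likely letter of $\psi$. Since
$\abs{\braket{x}{\psi}}^2\ge1/d$, Eq.~\eqref{eq:pinned} shows that
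$x\notin\X_C$ has probability $O(a^{2/3}\ell)$. Let $p^c$ be the law of
$x$ given $C=c$ and $x\in\X_c$; choose any law on $\X_c$ if this event
is null. For all states $\tau,\beta$, positivity of relative entropy
gives $S(\tau)\le-\tr\tau\log(\beta+aI)+O(a)$. With
$\Gamma=\Gamma^a_{p^C}$, Eq.~\eqref{eq:one-use} becomes
\[
    \frac1nI_c(\rho)\le\Ex\bra\psi\Gamma\ket\psi+O(a^{2/3}\ell^2).
\]
When $x\notin\X_C$, redraw $x$ from $p^C$ and replace $\ket\psi$ by
$\ket x$. This changes the expectation by $O(a^{2/3}\ell^2)$ and
preserves Eq.~\eqref{eq:local-coherence}. Now $x$ has law $p^C$ given
$C$.

Put $e=1-\abs{\braket{x}{\psi}}^2$ and
$\ket{\gamma_x}=(I-\dyad x)\Gamma\ket x$. Then
\[
    \bra\psi\Gamma\ket\psi\le\bra x\Gamma\ket x
       +2\sqrt e\,\norm{\gamma_x}+2e\norm{\Gamma}_\infty.
\]
The first term has mean at most $\Ex\chi(p^C)+O(a)$. The last has mean
$O(a\ell)$, because $e\le-\log(1-e)\le C_r(\psi)$. For the middle term,
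set $e_0=a\ell^4$. If $e\le e_0$, then
$e\log(1/e_0)\le h_2(e)\le C_r(\psi)$. If $e>e_0$, then
$\sqrt e\le e/\sqrt{e_0}$. Applying Cauchy--Schwarz to the first case
gives
\[
    \Ex\bigl[\sqrt e\,\norm{\gamma_x}\bigr]
       \le\sqrt{\frac{a\,\Ex v^a(p^C)}{\log(1/e_0)}}
          +O\Bigl(\frac{a\ell}{\sqrt{e_0}}\Bigr)
       =\lambda\sqrt{\Ex v(p^C)}+o(\lambda),
\]
by Eq.~\eqref{eq:v-uniform} and boundedness of $v$. All error terms are
$o(\lambda)$, uniformly in the code. Hence
\[
    \frac1nI_c(\rho)\le\Ex\chi(p^C)+2\lambda\sqrt{\Ex v(p^C)}+o(\lambda).
\]
For every $\eta>0$, compactness gives $\Lambda<\infty$ such that
$v(p)\le\kappa^2/4+\eta+\Lambda(Q_0-\chi(p))$ on $\mathcal P_0$. With
$y=Q_0-\Ex\chi(p^C)\ge0$, the right-hand side is at most
\[
    Q_0+\lambda\sqrt{\kappa^2+4\eta}+2\lambda\sqrt{\Lambda y}-y+o(\lambda)
       \le Q_0+\lambda\sqrt{\kappa^2+4\eta}+\Lambda\lambda^2+o(\lambda).
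\]
Letting $n\to\infty$, then $a\to0$, and then $\eta\to0$ proves the upper
bound. \qed

\section{Proof for covariant degradable channels}
\label{app:covariant}

This appendix proves Theorem~\ref{thm:covariant}. Call the expression in
Eq.~\eqref{eq:covariant} $f(a)$. It is a maximum over the convex hull of
a compact set of cost and rate pairs. It is therefore concave,
nondecreasing, and continuous on $[0,\infty)$. By right continuity of
the capacities, it suffices to treat $a>0$.

For achievability, approximate the law of $W$ by rational weights and
take the corresponding product of basis ensembles. These have
$\bar C=0$, so Appendix~\ref{app:achievability} gives
$Q^\IO(\N,a)\ge f(a)$.

For the converse, we show $g^\IO(a)\le f(a)$. Take an ensemble on $A^n$
with cost at most $na$ and average $\rho$. Measure each $\psi_u$ in the
reference basis before sending it, and call the outcome $X^n$. All
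information quantities below refer to this new input.

The isometries $V\Theta$ and $(\Theta_B\otimes I)V$ dilate the same
channel, so $V\Theta=(\Theta_B\otimes\Theta_E)V$ for a unitary
$\Theta_E$. Thus $I_c$ is invariant under $\Theta$ at each position. It
is also concave, because $\N^{\otimes n}$ is degradable~\cite{Wilde}.
Averaging over powers of $\Theta$ gives
\[
    \rate=I_c(\rho)\le I_c(\Delta(\rho))=I(X^n;B^n)-I(X^n;E^n).
\]
The same average shows that $\N^c\circ\Delta$ is obtained from $\N^c$ by
applying a channel to $E$. The measurement therefore does not increase
$I(U;E^n)$, and
\[
    I(X^n;E^n)\le I(U;E^n)+H(X^n|U)\le\cost\le na.
\]
Since the $\rho_x^B$ commute, the earlier outputs $B^{k-1}$ form a
classical variable. The chain rule and degradability give
\begin{align*}
    I(X^n;B^n)&=\sum_kI(X_k;B_k|B^{k-1}),\\
    I(X^n;E^n)&=\sum_k\bigl[S(E_k|E^{k-1})-S(E_k|X_k)\bigr]
       \ge\sum_kI(X_k;E_k|B^{k-1}).
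\end{align*}
Taking $k$ uniform, $W=(k,B^{k-1})$, and $X=X_k$ shows that
$\rate\le nf(a)$. \qed

\section{Proofs for maximally incoherent encoding}
\label{app:mio}

\subsection{Coherence between diagonal codewords}

Let $\E$ be an MIO encoder with $K=1$. In this appendix, $x$ labels a
basis state of $A^nT$, and the measurement of $T$ is regarded as part of
the channel. A Stinespring isometry of $\E$ has the form
\[
    \ket i\longmapsto\ket{\psi_i}=\sum_x\sqrt{p_i(x)}\,\ket x\ket{g_{ix}}_G.
\]
Because $\E(\dyad i)$ is diagonal, we can take the vectors
$\ket{g_{ix}}$ orthonormal for each fixed $i$. For fixed $i,j$,
\begin{equation}
    \E(\dyad{j}{i})=\sum_{x',x}\sqrt{p_j(x')p_i(x)}\,Y_{x'x}\dyad{x'}{x},
    \qquad Y_{x'x}=\braket{g_{ix}}{g_{jx'}}.
    \label{eq:mio-block}
\end{equation}
Every row and column of $Y$ has norm at most one. Bounding a geometric
mean by an arithmetic mean gives
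\begin{equation}
    \sum_{x',x}\abs{Y_{x'x}}^2\sqrt{p_j(x')p_i(x)}\le1.
    \label{eq:Y-sum}
\end{equation}

Let $\mathrm{hm}(s,t)=2st/(s+t)$, with $\mathrm{hm}(0,0)=0$. This
harmonic mean is at most $\sqrt{st}$ and at most $2\min\{s,t\}$. The
next lemma takes the place of (F1) for mixed codewords.

\begin{lemma}[Weak measurements in the reference basis]
\label{lem:weak}
Let the channel $\Lambda=\sum_o\Lambda_o$ be a sum of completely
positive maps with diagonal effects
$\Lambda_o^\dagger(I)=\sum_xw(o|x)\dyad x$. For distributions $p,p'$ and
any matrix $Y$, let $O$ have entries $\sqrt{p'(x')p(x)}\,Y_{x'x}$. Then
\[
    \norm{\Lambda(O)}_1^2\le\sum_{x',x}\abs{Y_{x'x}}^2
       \sum_o\mathrm{hm}\bigl(p'(x')w(o|x'),\,p(x)w(o|x)\bigr).
\]
\end{lemma}

\begin{proof}
Put $D_o=\Lambda_o^\dagger(I)$. The polar decomposition of a Stinespring
operator of $\Lambda_o$ gives
$\norm{\Lambda_o(O)}_1\le\norm*{\sqrt{D_o}O\sqrt{D_o}}_1$. Write
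$s=p'(x')w(o|x')$ and $t=p(x)w(o|x)$. For suitable unitaries $U^o$,
Cauchy--Schwarz then gives
\[
    \norm{\Lambda(O)}_1\le\sum_{o,x',x}\abs{U^o_{x'x}}\sqrt{st}\,\abs{Y_{x'x}}
       \le\Bigl(\sum_{o,x',x}\abs{U^o_{x'x}}^2\,\frac{s+t}2\Bigr)^{1/2}
          \Bigl(\sum_{o,x',x}\abs{Y_{x'x}}^2\,\mathrm{hm}(s,t)\Bigr)^{1/2}.
\]
The first factor equals one, since the rows and columns of $U^o$ are
unit vectors.
\end{proof}

\subsection{Strong converse}

For a partition $\pi$ of $\X$, let
$\N_\pi(\rho)=\sum_{\B\in\pi}\N(P_\B\rho P_\B)$. Let $F_\pi$ be the
entanglement fidelity of a given code when it is used over $\N_\pi$.

\begin{lemma}[Splitting]
\label{lem:splitting}
Suppose that some part of $\pi$ is not unsplit. Then there are a strict
refinement $\pi'$ and a number $0<\vartheta<1$ such that every code with
an MIO encoder and $K=1$ satisfies
\[
    F_\pi\le\vartheta^{r/2}+\sqrt{N_rF_{\pi'}},\qquad
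    N_r=\sum_{k\le r}\binom nkd^k,
\]
for all $n$ and all integers $r\ge0$.
\end{lemma}

\begin{proof}
Choose $\B\in\pi$ and $h$ such that $P_\B\N^{c\dagger}(h)P_\B$ is
diagonal and not a multiple of $P_\B$. By passing to the real or
imaginary part, rescaling, and adding a multiple of $I$, we may assume
$0<h<I$. The maps
\[
    \Lambda_1(\rho)=\tr_E[(I\otimes h)VP_\B\rho P_\B V^\dagger],\qquad
    \Lambda_0=\N_\pi-\Lambda_1
\]
are completely positive and have diagonal effects. Call the probability
of outcome $1$ for a letter its \emph{level}. The level is zero outside
$\B$ and not constant on $\B$. Let $\pi'$ split $\B$ according to the
levels. Choose $\vartheta<1$ to bound the Bhattacharyya coefficient of
the outcome distributions for any two different levels. If the level
patterns of $x$ and $x'$ differ in more than $r$ positions, the product
instrument satisfies
\begin{equation}
    \sum_o\sqrt{w(o|x)w(o|x')}\le\vartheta^r.
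    \label{eq:bhattacharyya}
\end{equation}

Let $\Omega$ dilate $\D\circ\N_\pi^{\otimes n}$, and let $P_l$ project
onto the strings with level pattern $l$. Put
\[
    \ket{\zeta_j}=\bra j_{B_1}\Omega\ket{\psi_j},\qquad
    \ket{\eta_l}=\frac1M\sum_j\bra j_{B_1}\Omega P_l\ket{\psi_j}.
\]
Then $F_\pi=\norm*{M^{-1}\sum_j\zeta_j}^2$ and
$F_{\pi'}=\sum_l\norm{\eta_l}^2$. Choose $i$ such that
$F_\pi\le\abs*{M^{-1}\sum_j\braket{\zeta_i}{\zeta_j}}$. Let $\Pi_l$ be
the projector on $G$ onto the span of the $\ket{g_{ix}}$ with $x$ of
pattern $l$. These projectors are mutually orthogonal, and
$\Pi_l\ket{\psi_i}=P_l\ket{\psi_i}$. In particular,
$\sum_l\Pi_l\ket{\zeta_i}=\ket{\zeta_i}$, so
\[
    F_\pi\le\abs\Big{\sum_{l,l'}\bra{\zeta_i}\Pi_l\ket{\eta_{l'}}}.
\]
Call $(l,l')$ far if the patterns differ in more than $r$ positions, and
near otherwise. The far pairs contribute
\[
    \frac1M\sum_j\bra j(\D\circ\N_\pi^{\otimes n})(O_j)\ket i,\qquad
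    O_j=\sum_{(l,l')\text{ far}}P_{l'}\E(\dyad{j}{i})P_l.
\]
The operator $O_j$ has the form of Eq.~\eqref{eq:mio-block}, with the
near entries of $Y$ set to zero. Lemma~\ref{lem:weak} and
Eqs.~\eqref{eq:Y-sum} and~\eqref{eq:bhattacharyya} give
$\norm{\N_\pi^{\otimes n}(O_j)}_1\le\vartheta^{r/2}$, which bounds this
contribution. Each $l$ is near at most $N_r$ patterns. Orthogonality of
the $\Pi_l$ therefore gives
\[
    \norm\Big{\sum_{(l,l')\text{ near}}\Pi_l\ket{\eta_{l'}}}^2
       \le N_r\sum_{l,l'}\norm{\Pi_l\ket{\eta_{l'}}}^2\le N_rF_{\pi'}.
\]
Since $\norm{\zeta_i}\le1$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mio}]
We have $\Psi_K\le K\cdot(I/K)$, and $\widetilde\E(\,\cdot\otimes I/K)$
is MIO. It therefore suffices to prove the fidelity bound for $K=1$.

Start with the trivial partition, for which $F_\pi=F_e$. After fewer
than $d$ applications of Lemma~\ref{lem:splitting}, all parts are
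unsplit. Exponential decay of $F_{\pi'}$ implies exponential decay of
$F_\pi$: take $r=\lfloor\delta n\rfloor$ and use
$N_r\le2^{n(h_2(\delta)+\delta\log d)}$ with $\delta>0$ small. It
remains to treat a partition $\pi$ whose parts are all unsplit.

Let $b$ specify a part of $\pi$ at each position together with a value
of $T$, and let $P_b$ be the corresponding projector. Let $\{D_{j|b}\}_j$
be the measurement on $B^n$ that decodes using this value of $T$ and
then measures $B_1$. Let $s_{jb}$ be the largest probability of outcome
$j$ among basis inputs in $b$. Since $\E(\dyad j)$ is diagonal,
$\norm{\bra j\Omega P_b\ket{\psi_j}}^2\le p_j(b)s_{jb}$. The triangle
and Cauchy--Schwarz inequalities give
\[
    F_\pi=\sum_b\norm\Big{\frac1M\sum_j\bra j\Omega P_b\ket{\psi_j}}^2
       \le\sum_b\Bigl(\frac1M\sum_jp_j(b)\Bigr)
                \Bigl(\frac1M\sum_js_{jb}\Bigr)
       \le\max_b\frac1M\sum_js_{jb}.
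\]
We finish with the usual R\'enyi argument, as in Refs.~\cite{MO,SBK}.
Choose $Q_1<R'<R$ and apply (F5) to each part, with a common $\alpha$.
Let $\tau_b$ be the product of the resulting states, and put
$\alpha'=\alpha/(1+\alpha)$. Data processing under the test $D_{j|b}$
gives $s_{jb}\le(2^{nR'}\tr D_{j|b}\tau_b)^{\alpha'}$. Since
$\sum_j\tr D_{j|b}\tau_b=1$, concavity yields
\[
    F_\pi\le(2^{nR'}/M)^{\alpha'}\le2^{-n\alpha'(R-R')}.
\]
This proves the strong converse and the bound by $Q_1$. The lower bound
$Q_0$ is achieved by IO encoders~\cite{SBK}.

Finally, let $\Delta(\mathcal S)\subseteq\mathcal S$. If $\B$ contains
letters $x,x'$ from different classes, choose $h$ with
$\tr h\rho_x^E\ne\tr h\rho_{x'}^E$. The operator
$\Delta(\N^{c\dagger}(h))\in\mathcal S$ shows that $\B$ is not unsplit.
Every unsplit set thus lies within a class, and $Q_1=Q_0$.
\end{proof}

\subsection{Arbitrarily weak noise}

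\begin{proof}[Proof of Corollary~\ref{cor:noise}]
The receiver can simulate $\N_\varepsilon$ from the erasure channel with
probability $\varepsilon$. It is therefore enough to prove the capacity
bounds for erasure. The IO statement follows from
Theorem~\ref{thm:covariant}, as in Eq.~\eqref{eq:erasure}.

For MIO, take an ensemble on $A^nG$, and let $X^n$ be the result of
measuring $A^n$ in the reference basis. The environment receives the
inputs in a random set $J$, which contains each position with
probability $\varepsilon$. Since
$S(X_J|UG)\le S(X^n|UG)=\sum_up_uC_r(\psi_u^{A^n})$,
\[
    \cost\ge\Ex_J\bigl[I(U;X_J|G)+S(X_J|UG)\bigr]=\Ex_JS(X_J|G)
       \ge\varepsilon\sum_kS(X_k|X^{k-1}G)=\varepsilon S(X^n|G).
\]
The second inequality uses the chain rule and strong subadditivity. For
the state $\sum_u\sqrt{p_u}\ket u_R\ket{\psi_u}$, data processing gives
\[
    \rate=I(R\rangle B^n)\le I(R\rangle A^n)=S(A^n)-S(G)
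       \le H(X^n)-S(G)\le S(X^n|G).
\]
Thus $g^\MIO(a)\le a/\varepsilon$. Theorem~\ref{thm:tradeoff} proves the
bound for $a>0$, and monotonicity extends it to $a=0$.

For the fidelity bound, decompose $\N_\varepsilon$ into
$(1-\varepsilon)\N$ and the maps
$\varepsilon\bra x\cdot\ket x\,\omega$, one for each letter. Together
with the measurement of $T$, this instrument has diagonal effects, and
$\sum_o\sqrt{w(o|x)w(o|x')}\le1-\varepsilon$ for distinct strings
$x,x'$. Define $\ket{\zeta_i}$ as before, fix $i\ne j$, and put
$f=\abs{\braket{\zeta_i}{\zeta_j}}$. Apply Lemma~\ref{lem:weak} to
Eq.~\eqref{eq:mio-block}. For the terms with $x=x'$, use
$\mathrm{hm}(s,t)\le(1-\varepsilon)\sqrt{st}+2\varepsilon\min\{s,t\}$.
With Eq.~\eqref{eq:Y-sum}, this gives
\[
    f^2\le1-\varepsilon+2\varepsilon\sum_x\min\{p_i(x),p_j(x)\}.
\]
The number $\norm{\zeta_i}^2$ is the probability of decoding $i$ when
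the input string has law $p_i$. Hence
\[
    2f\le\norm{\zeta_i}^2+\norm{\zeta_j}^2
       \le\sum_x\max\{p_i(x),p_j(x)\}=2-\sum_x\min\{p_i(x),p_j(x)\}.
\]
Combining the two bounds gives $\varepsilon\le(1-f)(1+f+4\varepsilon)$,
so $f\le1-\varepsilon/(2+4\varepsilon)$. For $M\ge2$, at least half of
the terms in $F_e=M^{-2}\sum_{i,j}\braket{\zeta_i}{\zeta_j}$ have
$i\ne j$, and the others are at most one. Therefore
$F_e\le1-\varepsilon/(4+8\varepsilon)$.
\end{proof}

\end{document}
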